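# Transporting Distributions of $p$-ary Digits: Phase Circuits Gain a Quantum Advantage Exactly from Dimension $p-1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Gao showed that a constant-depth local unitary can transport one classical distribution to another when local classical dynamics cannot. Their source distributions are defined by linear constraints modulo two. We ask how far their construction extends to constraints modulo an odd prime $p$, and find that the answer depends on the spatial dimension $D$. For $D\ge p-1$ we construct an exact constant-depth transport whose classical range is linear in the diameter of the lattice, at any fixed error below one. The bound also holds against stabilizer circuits on $p$-level qudits. The example uses a phase circuit, meaning local diagonal gates between two Fourier layers, and its questions are repeated over extended regions. For $D\le p-2$, we prove that every transport obtained from a phase circuit has an exact, locally reversible classical implementation of constant range. This holds for arbitrary gates if in addition $D\le2$. It also holds for arbitrary gates in every dimension if the questions occupy isolated sites. In particular, the construction over trits has an advantage in the plane and never on a chain.

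## I. Introduction

Two states are in the same phase when local operations convert one into the other and each operation can be undone locally [2]. For probability distributions, the operations may be classical or quantum. Hu and Gao [1] proved that the two choices give different phases. Their example is a Clifford circuit on a chain, related to the shallow-circuit games of Ref. [3]. They also gave a general construction that turns any question-controlled local circuit into a pair of transported distributions.

The construction makes sense for digits modulo any prime, but the example does not carry over. For odd $p$, Clifford circuits have a local classical model [4]. Parity proofs of contextuality are also known to fail for Pauli operators and some of their extensions [5,6]. Shallow circuits do have advantages based on odd moduli [7], but those circuits end with a measurement, whereas transport must be reversible. It is therefore unclear whether the separation is special to the prime two.

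In this work we show that every odd prime gives a separation once the lattice has enough dimensions. Our results concern the $p$-ary version of the construction in Ref. [1].

- **For $D\ge p-1$ there is an advantage** (Theorem 4). Classical circuits and qudit stabilizer circuits both need range linear in the diameter.
- **For $D\le p-2$ phase circuits have no advantage** (Theorem 5). This class contains our example and, for $p=2$, that of Ref. [1]. If also $D\le2$, the conclusion holds for arbitrary gates.
- **With isolated question sites, as in Ref. [1], no odd prime gives an advantage** (Theorem 5). This holds for arbitrary gates in every dimension.

Our example repeats each question along a face of the lattice. Its source is locally samplable given the questions, but not from product randomness alone. We therefore claim an advantage in transport, and not in generation.

Both sides of the threshold come from one fact. The part of the group cohomology of $\mathbb F_p^k$ that scales like a linear function vanishes in degrees $2,\dots,p-1$, and reappears in degree $p$ through the determinant. A phase circuit in $D$ dimensions only involves degrees up to $D+1$.

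Several ingredients are borrowed. The bulk of our circuit is a group-cohomology entangler of Chen, Gu, Liu and Wen [8]. A link between such phases and nonlocal games is known in one dimension [9]. Our obstruction is a higher-degree version of the cohomological form of Mermin's square [10,11]. The classical simulation adapts the descent method of Refs. [12,13].

## II. Definition of the transported distributions

### A. The construction over $\mathbb F_p$

Fix an odd prime $p$ and let $\zeta=e^{2\pi i/p}$. Let $\Lambda\subset\mathbb Z^D$ be finite, and let $B_r(j)$ denote balls in the maximum norm. Each site holds a bounded number of data digits and possibly a question register of bounded size. For $u,y\in\mathbb F_p^n$, set $Z^u|y\rangle=\zeta^{u\cdot y}|y\rangle$ and $X^u|y\rangle=|y+u\rangle$.

A circuit $U=\sum_q|q\rangle\langle q|\otimes C_q$ has *range* $R$ if conjugation by $U$ or $U^\dagger$ enlarges supports by at most $R$. A classical circuit has range $d$ if each output is a function of the inputs and independent private random variables within distance $d$. "Local" means within a distance independent of $\Lambda$.

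Put $T_q(u)=C_qZ^uC_q^\dagger$. Call $u$ *valid at* $j$ if $T_q(u)$ commutes with the $Z$ operators of site $j$. This is a linear condition on $u$, and it involves $u$ and $q$ only in $B_R(j)$.

Let $K_q$ be the space of vectors that are valid everywhere. For $u\in K_q$ the operator $T_q(u)$ is diagonal, and we write $T_q(u)|y\rangle=\zeta^{h_q(u,y)}|y\rangle$. Following Ref. [1], define
$$
W_q=\{y:h_q(u,y)=0\ \ \forall u\in K_q\},\qquad Q_q=\operatorname{Unif}(K_q^\perp),\qquad P_q=\operatorname{Unif}(W_q).
$$
For a question distribution $\pi$, let $Q(q,y)=\pi(q)Q_q(y)$ and $P(q,y)=\pi(q)P_q(y)$.

The averages of $Z^u$ and of $T_q(u)$ over $K_q$ are the projectors onto $K_q^\perp$ and $W_q$. Hence $|W_q|=|K_q^\perp|$ and
$$
U\operatorname{diag}(Q)\,U^\dagger=\operatorname{diag}(P).\tag{1}
$$
The space $K_q^\perp$ is the sum of the annihilators of the local validity conditions. Adding an independent uniform element of each annihilator samples $Q_q$ locally, given $q$.

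A *local phase function* is a sum $\phi_q(x)=\sum_j\phi_{q,j}(x)\in\mathbb R/\mathbb Z$, in which $\phi_{q,j}$ depends on $x$ and $q$ only near $j$. The corresponding *phase circuit* is
$$
C_q=\mathsf F^\dagger e^{2\pi i\phi_q}\mathsf F,
$$
where the digitwise Fourier transform satisfies $\mathsf FZ^u\mathsf F^\dagger=X^u$. For such a circuit, $u\in K_q$ exactly when $\phi_q(x+u)-\phi_q(x)$ is a constant $\lambda_q(u)$. Then $T_q(u)=e^{2\pi i\lambda_q(u)}Z^u$, so
$$
W_q=\{y:\ u\cdot y/p=-\lambda_q(u)\ \ \forall u\in K_q\}.\tag{2}
$$

### B. Cochains of weight one

Let $\mathbb A=\mathbb Z[1/p]/\mathbb Z\subset\mathbb R/\mathbb Z$. An $m$-cochain on a finite $\mathbb F_p$-vector space is a function $c(g_0,\dots,g_m)\in\mathbb A$ that is invariant under common translations. We also write it as $c[u_1,\dots,u_m]$, in terms of the increments $u_i=g_i-g_{i-1}$. Its coboundary is
$$
(\delta c)(g_0,\dots,g_{m+1})=\sum_i(-1)^ic(g_0,\dots,\widehat{g_i},\dots,g_{m+1}).
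$$
A $1$-cocycle is a linear function with values in $\frac1p\mathbb Z/\mathbb Z$.

For $t\in\mathbb F_p^\times$, let $\tau(t)$ be the $(p-1)$th root of unity in the $p$-adic integers that reduces to $t$. It acts on $\mathbb A$ by multiplication. A cochain has *weight one* if $c[tu_1,\dots,tu_m]=\tau(t)c[u_1,\dots,u_m]$ for all $t$. The map
$$
(\mathcal Ec)[u_1,\dots,u_m]=\frac1{p-1}\sum_t\tau(t)^{-1}c[tu_1,\dots,tu_m]
$$
projects onto such cochains. It commutes with $\delta$ and with pullback along linear maps, and it fixes linear functions.

**Lemma 1 (Vanishing below degree $p$).** *For $2\le m\le p-1$, every weight-one $m$-cocycle is the coboundary of a weight-one cochain.*

The proof is in Appendix S1.

### C. The questions

Let $V=V'\oplus V''$ with $V'=V''=\mathbb F_p^p$. Denote the coordinates on the two summands by $a_1,\dots,a_p$ and $b_1,\dots,b_p$. Consider the sum of the two determinants,
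$$
\omega=a_1\wedge\dots\wedge a_p+b_1\wedge\dots\wedge b_p.
$$
A subspace is *isotropic* if $\omega$ restricts to zero on it. Let $\Sigma$ be the set of isotropic subspaces.

We use $p$ independent uniform questions $q_i\in\Sigma$, indexed by $[p]=\{0,\dots,p-1\}$. For $I\subseteq[p]$, write $V_I=\bigcap_{i\in I}q_i$, with $V_\emptyset=V$.

The multilinear function
$$
c_\emptyset[u_1,\dots,u_p]=\frac1p\Big(\prod_ia_i(u_i)+\prod_ib_i(u_i)\Big)\tag{3}
$$
is a cocycle. It has weight one because $t^p=t$ in $\mathbb F_p$. Its class is the image of $\omega\in\bigwedge^pV^*\subset H^p(V;\mathbb F_p)$, so it is a coboundary on every isotropic subspace.

For a family of cochains $c_I$ on the spaces $V_I$, define
$$
(\check\delta c)_J=\sum_{j\in J}\epsilon_{J,j}\,c_{J\setminus j}\big|_{V_J},\qquad\epsilon_{J,j}=(-1)^{|\{i\in J:\,i<j\}|}.
$$
Then $\check\delta^2=0$ and $\check\delta\delta=\delta\check\delta$.

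For each nonempty proper subset $J\subset[p]$, choose a weight-one cochain $c_J$ of degree $p-|J|$ on $V_J$, depending only on $(q_j)_{j\in J}$, such that
$$
\delta c_J=(\check\delta c)_J.\tag{4}
$$
For $|J|=1$ this is possible by isotropy, after applying $\mathcal E$. For $2\le|J|\le p-1$, the right side is by induction a weight-one cocycle of degree $p-|J|+1$, so Lemma 1 applies.

At the last step we obtain a $1$-cocycle,
$$
\mu_q=(\check\delta c)_{[p]}.\tag{5}
$$
This linear function on $V_{[p]}=\bigcap_iq_i$ will be the winning condition of our game.

## III. Quantum transport

Set $D=p-1$ and take the lattice points of the simplex $L\ge v_1\ge\dots\ge v_D\ge0$. Its barycentric coordinates are
$$
t_0=L-v_1,\qquad t_i=v_i-v_{i+1}\quad(0<i<D),\qquad t_D=v_D.
$$
They sum to $L$. Each point $v$ holds $2p$ data digits $x_v\in V$. Each point of the facet $t_i=0$ also holds a copy of $q_i$. For $p=3$, this is a triangle with one question written along each side.

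Use the standard Freudenthal triangulation, whose simplices have diameter one, and order its vertices. For $I\subseteq[p]$, let $F_I$ be the fundamental chain of the face where $t_i=0$ for all $i\in I$.

To fix orientations, let $w_j$ be the corner opposite facet $j$. Orient $F_I$ by the increasing list $(w_j)_{j\notin I}$, multiplied by $(-1)^{\sum_{j\notin I}j}$. We take $F_{[p]}$ to be the empty simplex, which is the boundary of every vertex. Then
$$
\partial F_I=\sum_{j\notin I}\epsilon_{I\cup j,\,j}\,F_{I\cup j}.\tag{6}
$$

Fix a linear projection from $V$ onto each of its subspaces. Let $\bar x_v$ be the projection of $x_v$ onto the intersection of the questions stored at $v$, with $\bar x_v=x_v$ if there are none. Write $c(g,F)$ for the linear extension to chains of
$$
(v^0,\dots,v^k)\longmapsto c(g,\bar x_{v^0},\dots,\bar x_{v^k}),
$$
and define $c(g,g',F)$ in the same way. Our phase function is
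$$
\phi_q(x)=\sum_{I\subsetneq[p]}c_I(0,F_I).\tag{7}
$$

Each term is a gate on one small simplex. It reads its questions from the first vertex of that simplex, and it acts trivially if the copies on the simplex disagree. Thus Eq. (7) defines a constant-depth phase circuit, which transports $Q$ to $P$ exactly by Eq. (1).

**Lemma 2 (Kernel phase).** *Let $u\in V_{[p]}$, and let $\mathbf u$ be the configuration equal to $u$ at every point. Then $\mathbf u\in K_q$ and $\lambda_q(\mathbf u)=\mu_q(u)$.*

*Proof.* All the projections in use fix $u$. By translation invariance, replacing $x$ by $x+\mathbf u$ therefore turns $c_I(0,F_I)$ into $c_I(-u,F_I)$. The definition of $\delta$ gives
$$
c_I(-u,F_I)-c_I(0,F_I)=c_I(-u,0,\partial F_I)-(\delta c_I)(-u,0,F_I).
$$
Sum over proper subsets $I$. By Eq. (6), the first terms on the right give $\sum_{J\ne\emptyset}(\check\delta c)_J(-u,0,F_J)$. By Eq. (4) and $\delta c_\emptyset=0$, the second terms cancel every summand except $J=[p]$. That summand is $\mu_q(u)$, which does not depend on $x$. ∎

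## IV. Classical hardness

No site is close to all $p$ facets. A local classical response therefore behaves like $p$ players, of whom player $j$ sees every question except $q_j$.

### A. All-versus-nothing obstruction

**Lemma 3 (No winning response).** *There are no linear functions $\ell_j^q:V\to\frac1p\mathbb Z/\mathbb Z$, with $\ell_j^q$ independent of $q_j$, such that $\sum_j\ell_j^q=\mu_q$ on $V_{[p]}$ for every $q\in\Sigma^p$.*

*Proof.* Suppose they exist. Write $\operatorname{vol}(g_0,\dots,g_p)=\omega(g_1-g_0,\dots,g_p-g_0)$.

*Step 1: some cocycle $\gamma=c_\emptyset-\delta\theta$ vanishes whenever $\operatorname{vol}=0$.*

For $k\ge1$, let $\mathcal C^k$ consist of families of cochains on the spaces $V_I$, indexed by $|I|=k$ and $(q_i)_{i\in I}$. Let $\mathcal C^0$ consist of cochains defined on those tuples of increments that lie in some isotropic subspace.

The complex $(\mathcal C^\bullet,\check\delta)$ is exact in degrees $k<p$. To see this, fix a tuple of increments, and let $\Sigma'\neq\emptyset$ be the set of isotropic subspaces containing it. The corresponding component of the complex is
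$$
\mathbb A\otimes\big(\mathbb Z\to\mathbb Z^{\Sigma'}\big)^{\otimes p}.
$$
Each factor is a split injection, so the cohomology is concentrated in degree $p$.

Let $c^{(k)}\in\mathcal C^k$ collect the cochains $c_I$ with $|I|=k$. After absorbing signs, our assumption says that $\check\delta c^{(p-1)}=\check\delta\ell$ for some $\ell\in\mathcal C^{p-1}$ with $\delta\ell=0$. Exactness gives $c^{(p-1)}-\ell=\check\delta\theta^{(p-2)}$. Applying $\delta$ and using Eq. (4), we find
$$
\check\delta\big(c^{(p-2)}-\delta\theta^{(p-2)}\big)=0.
$$
Repeating this argument down to $k=0$ gives $c_\emptyset=\delta\theta^{(0)}$ in $\mathcal C^0$.

Any $p-1$ vectors span an isotropic subspace, so $\theta=\theta^{(0)}$ is defined on all of $V$. A set of $p$ vectors spans an isotropic subspace exactly when its volume is zero. This proves Step 1.

*Step 2: on $V'$, the value of $\gamma$ depends only on the volume.*

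We use the following move. Suppose $\omega(w,s_1,\dots,s_{p-1})=0$ for all $s_i$ in the span of the differences of $g_0,\dots,g_p$. Then adding $w$ to one point $g_i$ does not change $\gamma$. Indeed, apply $\delta\gamma=0$ to $(g_0,\dots,g_i,g_i+w,\dots,g_p)$. Every face containing both $g_i$ and $g_i+w$ has volume zero, and the two remaining faces have opposite signs.

Take $e_1,\dots,e_p\in V'$ and $f_1,\dots,f_p\in V''$ with equal determinants. Starting from $(0,e_1,\dots,e_p)$, add $f_i$ to $e_i$ for $i=1,\dots,p-1$ in turn. These moves are allowed because $f_i$ has no $V'$ component and the $V''$ components involved span at most $p-1$ dimensions. We reach
$$
(0,\ e_1+f_1,\ \dots,\ e_{p-1}+f_{p-1},\ e_p).
$$

Now add $w=f_p-e_p$ to the last point. Against the vectors $e_i+f_i$ with $i<p$, the two determinants in $\omega(w,\cdot)$ cancel. Against any tuple containing $e_p$, both vanish. This move is therefore allowed.

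By symmetry, the resulting simplex is also reachable from $(0,f_1,\dots,f_p)$. Hence $\gamma(0,e_1,\dots,e_p)=\gamma(0,f_1,\dots,f_p)$. It follows that $\gamma=G\circ\operatorname{vol}$ on $V'$, for some $G:\mathbb F_p\to\mathbb A$ with $G(0)=0$.

*Step 3: contradiction.*

Now let $e_1,\dots,e_p$ be the standard basis of $V'$. The cocycle identity on $(0,se_1,(s+t)e_1,e_2,\dots,e_p)$ reads
$$
G(t)-G(s+t)+G(s)=0.
$$
Thus $G$ is additive, and $pG(1)=0$.

For a $p$-cochain $c$, define
$$
\operatorname{Alt}(c)=\sum_{\sigma\in S_p}\operatorname{sgn}(\sigma)\,c[e_{\sigma(1)},\dots,e_{\sigma(p)}].
$$
This vanishes on coboundaries: the inner faces cancel under adjacent transpositions, and the two outer faces cancel under a cyclic shift. Therefore $\operatorname{Alt}(\gamma)=\operatorname{Alt}(c_\emptyset)$. However,
$$
\operatorname{Alt}(c_\emptyset)=\frac1p,\qquad\text{whereas}\qquad\operatorname{Alt}(\gamma)=p!\,G(1)=0.\qquad∎
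$$

### B. Arbitrary stochastic circuits

A classical transport may also rewrite the questions. We show that an accurate one can only relabel them.

**Theorem 4 (Classical hardness).** *Let $p$ be an odd prime, $D\ge p-1$ and $\eta>0$. There is $\kappa>0$ such that, for all large $L$, some constant-depth phase circuit and question distribution on $\{0,\dots,L\}^D$ give distributions with*
$$
d_{\rm TV}\big(\mathcal C(Q),P\big)\ge1-\eta
$$
*for every stochastic classical circuit $\mathcal C$ of range at most $\kappa L$.*

*Proof.* First consider one simplex, embedded in $\mathbb Z^D$ with all other sites idle. Let $N=|\Sigma|$. We claim that range $d\le L/(5p)$ forces an error
$$
\varepsilon\ge\varepsilon_0:=\frac1{(p+1)N^p}.
$$
Suppose $\varepsilon<\varepsilon_0$. Compose $\mathcal C$ with the local sampler of $Q_q$. The output is then a function of $q$ and independent local seeds, with range $d'=d+O(1)$.

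On facet $i$, set every other barycentric coordinate to $\lceil L/2p\rceil$ and add the surplus to one of them. Two different choices give two points. Each is at distance at least $L/4p>d'$ from the other facets, and they are more than $2d'$ apart.

The questions $q_i'$ and $q_i''$ output at these points thus depend only on $q_i$ and on disjoint sets of seeds. They agree with probability at least $1-\varepsilon$. Let $f_i(q_i)$ be the most likely value of $q_i'$ given $q_i$. Conditional independence gives
$$
\Pr[q_i'=f_i(q_i)]\ge\Pr[q_i'=q_i'']\ge1-\varepsilon.
$$
Each value of $q_i'$ has probability at least $1/N-\varepsilon>\varepsilon$. Hence $f_i$ is onto, and so it is a permutation of $\Sigma$.

With probability at least $1-(p+1)\varepsilon>1-N^{-p}$, the output lies in the support of $P$ and carries the questions $(f_i(q_i))_i$. Some fixed value of the seeds therefore achieves this for all $N^p$ question tuples. Undoing the relabeling gives a response $y(q)\in W_q$ in which $y_v$ depends only on the facets within distance $d'$ of $v$.

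Assign each $v$ to an index $j$ with $t_j(v)\ge L/p$. Then $y_v$ is independent of $q_j$. By Eq. (2) and Lemma 2, the functions
$$
\ell_j^q(u)=-\frac1p\sum_{v\text{ assigned to }j}u\cdot y_v
$$
sum to $\mu_q$ on $V_{[p]}$. This contradicts Lemma 3 and proves the claim.

Finally, place $M$ independent copies of side $L'=\lfloor L/2M\rfloor$ at mutual distance at least $L'$. For $d\le L'/(5p)$, their outputs are independent. Each has Hellinger affinity at most $\sqrt{1-\varepsilon_0^2}$ with its target. The total error is thus at least $1-(1-\varepsilon_0^2)^{M/2}$, which exceeds $1-\eta$ for a large constant $M$. ∎

The theorem also covers local circuits that combine classical gates with stabilizer preparations, Clifford gates and Pauli measurements on $p$-level qudits. In the discrete Wigner representation [4], each such operation is a stochastic map on the same sites. The whole circuit is then a classical circuit with the same lightcones.

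## V. Classical transport below the threshold

**Theorem 5 (No advantage).** *Let $p$ be an odd prime, let $U$ have constant range $R$ on $\Lambda\subset\mathbb Z^D$, and let $\pi$ be arbitrary. Assume one of the following:*

*(a) $D\le p-2$ and $U$ is a phase circuit;*

*(b) $D\le\min(2,p-2)$;*

*(c) the sites carrying questions are pairwise more than $4R$ apart.*

*Then a locally reversible classical circuit of constant range transports $Q$ to $P$ exactly, without changing the questions.*

The main step is to replace a local phase function by a local linear function.

**Proposition 6 (Local linearization).** *Let $D\le p-2$ and let $\phi_q$ be a local phase function. There is $s(q)\in\mathbb F_p^n$, each digit of which depends only on nearby questions, with the following property. Whenever $\phi_q(x+u)-\phi_q(x)$ is independent of $x$, it equals $u\cdot s(q)/p$.*

*Proof.* Let the terms of $\phi=\phi_q$ have radius $r$. Since $\mathbb A$ is divisible, there is a homomorphism $\mathbb R/\mathbb Z\to\mathbb A$ that fixes $\mathbb A$. The constants in question are additive in $u$ and so lie in $\frac1p\mathbb Z/\mathbb Z$. We may therefore assume that $\phi$ takes values in $\mathbb A$.

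Call $u$ *invisible at* $j$ if $\phi(x+u)-\phi(x)$ does not depend on $x_j$. This is a linear condition involving $u$ and $q$ only in $B_{2r}(j)$.

*Step 1: cells.* Cut each axis into intervals of length $2r$, labeled cyclically by $0,\dots,D$. Color a site by the smallest label that none of its $D$ coordinates has. The sites of color $k$ lie in cubes separated by the slabs labeled $k$. Call the sites of color $k$ in one such cube a *cell*.

Cells have bounded diameter, and a radius-$r$ ball meets at most one cell of each color. Call a tuple of distinct cells a *junction* if one such ball meets all of them. A junction has at most $D+1$ cells.

Order the cells. For a function $f(x)$, put
$$
(\Pi_\alpha f)(x)=f(x_{\le\alpha})-f(x_{<\alpha}),
$$
where the subscript indicates that all other cells are set to zero. Then $\sum_\alpha\Pi_\alpha f=f-f(0)$. The operator $\Pi_\alpha$ annihilates functions independent of cell $\alpha$, and it introduces no new variables.

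*Step 2: descent.* We use cochains whose values are functions of $x$, with the usual coboundary
$$
\begin{aligned}
(\delta\psi)[u_1,\dots,u_{m+1}](x)={}&\psi[u_2,\dots,u_{m+1}](x+u_1)+\sum_{i=1}^m(-1)^i\psi[\dots,u_i+u_{i+1},\dots](x)\\
&+(-1)^{m+1}\psi[u_1,\dots,u_m](x).
\end{aligned}
$$
Set $\chi_\emptyset=\phi$. For a tuple of cells $S=(\alpha_0,\dots,\alpha_k)$, define recursively
$$
\psi_S=\sum_i(-1)^i\Pi_{\alpha_i}\chi_{S\setminus\alpha_i},\qquad\chi_S=\delta\psi_S,\qquad\nu_S=\chi_S\big|_{x=0}.
$$
These are alternating in $S$, and $\nu_S$ is an $\mathbb A$-valued cochain of degree $|S|$.

The recursion is additive in $\phi$. By induction, a local term of $\phi$ contributes to $\psi_S$ only if its ball meets every cell of $S$, and its contribution involves only that ball. In particular, $\nu_S=0$ unless $S$ is a junction.

We claim that for $S\ne\emptyset$, on vectors invisible throughout the cells of $S$,
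$$
\sum_\beta\psi_{\beta S}=\chi_S-\nu_S.\tag{8}
$$
Expanding the left side gives
$$
\chi_S-\nu_S-\sum_i(-1)^i\Pi_{\alpha_i}\sum_\beta\chi_{\beta(S\setminus\alpha_i)}.
$$
If $|S|=1$, the inner sum is $\delta\phi$, which $\Pi_{\alpha_0}$ annihilates by invisibility. If $|S|\ge2$, induction shows that the inner sum is $-\delta\nu_{S\setminus\alpha_i}$. This is independent of $x$ and is again annihilated, proving Eq. (8).

Applying $\delta$ to Eq. (8) and setting $x=0$ gives the first identity below. The second follows from $\sum_\alpha\chi_\alpha=\delta\phi$:
$$
\delta\nu_S=-\sum_\beta\nu_{\beta S},\qquad\sum_\alpha\nu_\alpha[u]=\phi(u)-\phi(0).\tag{9}
$$

*Step 3: removing the higher terms.* Let $\rho$ be $2r$ plus the largest cell diameter. For a junction $S$, let $N_S$ be the set of sites within distance $\rho$ of every cell of $S$. It contains these cells and every radius-$r$ ball meeting all of them. Let $N_S^+$ be its $2r$-neighborhood.

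Let $E_S$ be the space of vectors on $N_S^+$ that are invisible throughout $N_S$. Restriction maps $E_S$ into $E_{\beta S}$ whenever $\beta S$ is a junction. The first identity in Eq. (9) holds on $E_S$.

Replace every $\nu_S$ by $\mathcal E\nu_S$. This preserves the first identity. It preserves the second on vectors invisible everywhere, because the right side is linear there.

Set $\theta_S=0$ when $S$ is not a junction. For junctions with $|S|\ge2$, in order of decreasing size, choose weight-one cochains $\theta_S$ on $E_S$, alternating in $S$, with
$$
\delta\theta_S=\nu_S+\sum_\beta\theta_{\beta S}.\tag{10}
$$
The right side is a cocycle by Eq. (9) and antisymmetry. Its degree satisfies $2\le|S|\le D+1\le p-1$, so Lemma 1 supplies $\theta_S$. Both $E_S$ and the right side depend only on the questions in $N_S^+$, and we make the choice a function of those questions.

For a single cell, the same calculation shows that
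$$
\ell_\alpha=\nu_\alpha+\sum_\beta\theta_{\beta\alpha}
$$
is a $1$-cocycle on $E_\alpha$. Write it as $u\cdot s_\alpha/p$, where $s_\alpha$ is supported on $N_\alpha^+$ and depends only on the questions there.

For $u$ invisible everywhere, the terms $\theta_{\beta\alpha}$ cancel in pairs, so $\sum_\alpha\ell_\alpha(u)=\phi(u)-\phi(0)$. Take $s=\sum_\alpha s_\alpha$. ∎

*Proof of Theorem 5.* By Lemma S1 below, it suffices to find a locally computed $s(q)$ with
$$
h_q(u,0)=u\cdot s(q)\qquad\text{for all }u\in K_q.\tag{11}
$$
In case (a), this is Proposition 6. In case (b), Lemma S2 replaces the circuit by a local phase function, to which Proposition 6 applies. Case (c) is Lemma S3. ∎

## VI. Discussion

The construction of Hu and Gao extends to every odd prime, at a geometric price. Together with their binary example, our results show that phase circuits give an advantage modulo $p$ exactly when $p\le D+1$. In one and two dimensions, the same criterion holds for arbitrary gates. Linear constraints thus give an advantage on a chain only over bits, and in the plane only over bits and trits. The link between dimension and degree resembles the Bravyi–König bound on locality-preserving logical gates [14].

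Our example also gives a Mermin-type system over $\mathbb F_p$. Let $T_{q,j}=C_qZ_jC_q^\dagger$, which depends only on questions near digit $j$. For $u\in V_{[p]}$ we have the operator identities
$$
\prod_jT_{q,j}^{\mathbf u_j}=e^{2\pi i\mu_q(u)}Z^{\mathbf u},\qquad\prod_jZ_j^{\mathbf u_j}=Z^{\mathbf u}.
$$
The operators in each identity commute, and their $p$th powers are the identity. For large $L$, Lemma 3 rules out a solution in $p$th roots of unity. Slofstra and Zhang [15] obtained such systems with possibly infinite-dimensional operators. Ours are finite-dimensional, although we make no priority claim for this by-product.

Two questions remain open. We have not proved Theorem 5 for arbitrary gates when $3\le D\le p-2$. Lemma S2 uses the structure of states on a one-dimensional grid, and higher-dimensional walls may carry nontrivial invertible states. We also do not know whether independent questions at every site can give an advantage for odd $p$, which would restore a locally samplable source.

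## Supplementary Materials

### S1. Proof of Lemma 1

Let $E$ be a finite $\mathbb F_p$-vector space. We use two standard facts [16]. The groups $H_m(E;\mathbb Z)$ are annihilated by $p$ for $m\ge1$. For odd $p$, there is a natural isomorphism
$$
H^*(E;\mathbb F_p)=\textstyle\bigwedge(E^*)\otimes\operatorname{Sym}(\beta E^*),
$$
where $E^*$ has degree one and its Bockstein $\beta E^*$ has degree two.

By the first fact, $p$ annihilates $H^m(E;\mathbb A)=\operatorname{Hom}(H_m(E;\mathbb Z),\mathbb A)$. The sequence $0\to\mathbb F_p\to\mathbb A\xrightarrow{p}\mathbb A\to0$ then shows that $H^m(E;\mathbb F_p)\to H^m(E;\mathbb A)$ is onto. This map kills Bocksteins.

A scalar $t$ acts on $\bigwedge^a\otimes\operatorname{Sym}^b$ by $t^{a+b}$. Hence $\mathcal E$ kills this summand unless $a+b\equiv1\pmod{p-1}$. When $2\le a+2b\le p-1$, this forces $(a,b)=(0,1)$, and that summand consists of Bocksteins.

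Thus $\mathcal E$ kills $H^m(E;\mathbb A)$ for $2\le m\le p-1$. A weight-one cocycle is therefore $\delta\theta$ for some $\theta$, and it also equals $\delta\mathcal E\theta$. ∎

### S2. From a local shift to a reversible classical circuit

**Lemma S1.** *If Eq. (11) has a locally computed solution, then a locally reversible classical circuit of constant range transports $Q$ to $P$ exactly, without changing $q$.*

*Proof.* We suppress $q$. First we construct a local map $\Phi$ with $h(u,y)=u\cdot\Phi(y)$ for $u\in K$.

Let $y'$ differ from $y$ only at site $j$, and let $X$ be the shift taking $y$ to $y'$. The operator
$$
\Gamma(u)=T(u)XT(u)^\dagger X^\dagger
$$
is supported in $B_{2R}(j)$ and depends on $u$ only in $B_R(j)$. On the space of vectors valid throughout $B_{2R}(j)$, it is diagonal and satisfies $\Gamma(u+v)=\Gamma(u)\Gamma(v)$.

Its entry at $y'$ is therefore $\zeta^{u\cdot a}$ for some $a$ supported in $B_R(j)$, which we choose from the nearby values of $q,y,y'$. For $u\in K$, this entry is $\zeta^{h(u,y')-h(u,y)}$. Changing $0$ into $y$ one site at a time, and adding the resulting vectors to $s$, gives $\Phi$.

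Next, for each digit $j$, the local unitary $M=CX_jC^\dagger$ satisfies $T(u)MT(u)^\dagger=\zeta^{u_j}M$. Since $\det M\ne0$, some permutation $\sigma_j$ of the local configurations passes only through nonzero entries of $M$. It satisfies
$$
h(u,\sigma_jy)=h(u,y)+u_j\qquad(u\in K).
$$

Given the input $z\in K^\perp$, adjoin independent uniform digits $y$. Replace $z$ by $z-\Phi(y)$, and then apply all the gates $\sigma_j^{z_j}$ to $y$, in a constant number of layers. Afterwards $h(u,y)=0$ for every $u\in K$.

This permutation maps $K^\perp\times\mathbb F_p^n$ into $\mathbb F_p^n\times W$, and the two sets have equal size. Thus $y\sim P_q$, while the digits of $z$ are independent, uniform and can be discarded. Every step is locally reversible. ∎

### S3. Arbitrary gates in one and two dimensions

**Lemma S2.** *If $D\le2$, there is a local phase function with $\phi_q(x+u)-\phi_q(x)=h_q(u,0)/p$ for all $x$ and all $u\in K_q$.*

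*Proof.* Regard a chain as a subset of the plane, and tile the plane by squares of side $100R$. Call $j$ *interior* if $B_R(j)$ lies in one square.

In each square, choose a linear projection onto the vectors valid at its interior sites, depending only on the questions in that square. Let $\bar x$ be the result of applying all these projections, and put
$$
|\xi(x)\rangle=T_q(\bar x)|0\rangle.
$$
For $u\in K_q$ we have $\bar u=u$, so
$$
|\xi(x+u)\rangle=\zeta^{h_q(u,0)}|\xi(x)\rangle.\tag{S1}
$$

Up to a phase, $|\xi(x)\rangle$ is the unique state fixed by the commuting local projectors $T_q(\bar x)|0\rangle\langle0|_jT_q(\bar x)^\dagger$. At interior sites these equal $|0\rangle\langle0|_j$. Fixing those sites leaves commuting projectors on the thin grid between the squares.

Divide the grid into *links*, the middle thirds of its edges, and *crosses*, the remaining pieces around its vertices. Each projector meets at most one link and one cross.

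We use the following result of Bravyi and Vyalyi [17]. For a commuting two-body Hamiltonian, each particle's space is a direct sum of tensor products, such that the interactions preserve the summands and different interactions act on different factors. A unique ground state is therefore a product of pure states, one for each interacting pair, up to isometries on the particles.

Consequently, the support of the reduced state $\rho_B$ of each link factors into two halves. The whole state is a product over crosses $Y$ of a pure state on $Y$ and its adjacent half-links. The half of $B$ facing $Y$ is determined locally, because its operator algebra is
$$
\big\{\rho_B^{-1/2}\operatorname{tr}_Y(O_Y\rho_{YB})\rho_B^{-1/2}\big\},
$$
with $O_Y$ ranging over all operators on $Y$.

Fix once and for all a unitary $J_B:\operatorname{supp}\rho_B\to\mathbb C^k\otimes\mathbb C^{k'}$ for each such factorization. Also fix a unit vector in each ray of the resulting cross spaces. These choices give a representative
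$$
|\hat\xi(x)\rangle=\Big(\bigotimes_BJ_B^\dagger\Big)\bigotimes_Y|\hat\xi_Y\rangle
$$
of the ray of $|\xi(x)\rangle$, in which every factor is determined by a nearby reduced state.

Define $\phi_q$ by $|\xi(x)\rangle=e^{2\pi i\phi_q(x)}|\hat\xi(x)\rangle$. Since the representative depends only on the ray, Eq. (S1) gives the required identity.

It remains to prove locality. If $x'$ differs from $x$ at one site, then
$$
e^{2\pi i(\phi_q(x')-\phi_q(x))}=\langle\hat\xi(x')|\,T_q(\bar x'-\bar x)\,|\hat\xi(x)\rangle.
$$
The operator in the middle is local, so all distant factors are identical on the two sides and contract to one. The remaining factors depend on $x,x',q$ only within distance $O(R)$. Changing $0$ into $x$ one site at a time now expresses $\phi_q(x)-\phi_q(0)$ as a local phase function. ∎

### S4. Isolated question sites

**Lemma S3.** *If the question sites are pairwise more than $4R$ apart, Eq. (11) has a locally computed solution.*

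*Proof.* Let $B_a=B_R(a)$ for each question site $a$. The operator $U|q_a\rangle\langle q_a'|U^\dagger$ is supported in $B_a$. Hence, for a fixed reference question $0$,
$$
C_q=\Big(\bigotimes_aG_a(q_a)\Big)C_0,
$$
with $G_a(q_a)$ a unitary on $B_a$.

Let $K^\circ$ be the space of vectors valid for $C_0$ outside these balls. It contains every $K_q$. For $u\in K^\circ$, restrict $T_0(u)$ to the subspace where all outside digits are zero, and call the result $M(u)$.

Conjugation by $T_0(u)$ spreads an operator on $B_a$ only into $B_{3R}(a)$, which meets no other ball. Thus $M(u)$ is proportional to $\bigotimes_aM_a(u)$. Each $M_a$ is a projective representation that depends on $u$ only in $B_{2R}(a)$.

The multiplier of a projective representation of a finite abelian group is determined, up to rephasing, by its commutator. Since two is invertible modulo $p$, we can rephase $M_a$, as a function of the same local digits, so that
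$$
M_a(u)M_a(v)=\zeta^{\omega_a(u,v)}M_a(u+v)
$$
with $\omega_a$ alternating and bilinear. The operators $M(u)$ commute, so $\sum_a\omega_a=0$. Therefore $M(u)=\zeta^{u\cdot s_0}\bigotimes_aM_a(u)$ for a vector $s_0$ independent of $q$.

Consider the subspace of $u$ for which $G_aM_a(u)G_a^\dagger$ is diagonal. It contains $K_q$, and $\omega_a$ vanishes on it. On this subspace,
$$
\langle0|G_aM_a(u)G_a^\dagger|0\rangle=\zeta^{u\cdot s_a(q_a)}
$$
for some $s_a(q_a)$ supported in $B_{2R}(a)$. Then $s(q)=s_0+\sum_as_a(q_a)$ satisfies Eq. (11). ∎
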